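# Near-Linear Sampling Complexity of Sparse Multivariate Polynomials and Rational Functions: Smooth Distributions, Margins, and Bounded Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study polynomials and rational functions with $t$ terms in $n$ real variables, with no bound on the degree or the coefficients. If the instances have density at most $2^L$ in a cube of radius $2^L$, every consistent algorithm learns these classes from $\tilde O(nt/\epsilon)$ examples, and $L$ enters only through $\log L$. The VC dimension at margin $2^{-L}$ in such a cube is $O(nt\log(2ntL))$. For polynomials bounded on the unit cube, and bounded responses, the distribution-free minimax rate of regression from $m$ examples is $\Theta(nt\log m/m)$, provided $n\ge3$, $t\ge2$ and $m\ge(nt)^2$. The earlier degree-independent bounds have $n^2t^4$ in place of $nt$.

## 1 Introduction

Karpinski and Werther ([KW 91]) proved that univariate $t$-sparse polynomials have VC dimension linear in $t$, whatever their degree. They applied this to Vapnik's problem of estimating a polynomial regression from small samples. For univariate rational functions they obtained the bound $4t^2$, and they left the multivariate case open. Fewnomial theory later gave the bound $O(n^2t^4)$ in $n$ variables ([KM 97], [Sch 02]). These functions have only $O(nt)$ parameters, so one would like to know whether about $nt$ examples suffice.

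We show that they do in the following settings. None of them restricts the degree or the coefficients.

1. **Random points.** Take $m$ independent points, each with density at most $2^L$ in a cube of radius $2^L$. With high probability, all $t$-sparse rational functions together induce only $(2mntL)^{O(nt)}$ labelings on them (Theorem 13). This covers arbitrary points of the cube after an exponentially small random perturbation. Under such distributions, every consistent algorithm learns from $\tilde O(nt/\epsilon)$ examples (Theorem 15).
2. **Arbitrary points with an exponentially small margin.** At most $O(nt\log(2ntL))$ points of that cube can be shattered with margin $2^{-L}$. For $n\ge4$ and $t\ge2$, a lower bound $\Omega(nt\log t)$ holds with $L$ polynomial in $nt$ (Theorem 14).
3. **Regression under arbitrary distributions.** For polynomials bounded by $2^L$ on $[-1,1]^n$ and responses in $[-1,1]$, least squares has risk $O(nt\log(2mt(L+1))/m)$. This is optimal, including the logarithm, for $n\ge3$, $t\ge2$, $m\ge(nt)^2$ and $L\le m$ (Theorem 19).

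We do not determine the worst-case VC dimension at margin zero. The earlier upper bounds remain the best ones for that quantity.

The first two results come from one approximation theorem (Theorem 11). The set where a sparse polynomial is positive can be exhausted, up to exponentially small volume, by sets from a class of near-linear VC dimension.

The difficulty is cancellation. For example, $D^kx^D(1-x)^k$ has $k+1$ terms and stays bounded on $[0,1]$ as $D\to\infty$, although its coefficients do not. So no fixed accuracy for the individual terms guarantees an accurate sum. We instead group the terms into clusters with nearby exponents. Cancellation inside a cluster is controlled by its first $t$ moments, which are polynomials in the parameters. Strong cancellation between clusters occurs only on a set of tiny volume. The only bound on real roots that we use is Descartes' Rule.

## 2 Previous Work

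### 2.1 Known Bounds

The method of Karpinski and Macintyre ([KM 97]) bounds the VC dimension through the number of solutions of systems in the parameters. For sparse polynomials these systems contain about $nt^2$ exponentials, and Khovanskii's bound ([Kh 91]) is exponential in the square of that number. The outcome is $O(n^2t^4)$ (cf. [Sch 02]).

For polynomials of degree at most $D$, counting supports gives $O(nt\log D)$. Schmitt ([Sch 04]) proved the lower bound $nt+1$. Our lower bound in Section 3.2 adapts the construction of Csikós, Kupavskii and Mustafa ([CKM 18]) for unions of half-spaces.

The univariate bound $4t^2$ comes from counting the roots of $g_1h_2-g_2h_1$. Improving that count is a well-known problem, already for $fg+1$ (cf. [JPSZ 19]).

Bartlett and Williamson ([BW 96]) bound the VC dimension of two-layer sigmoidal networks on integer inputs. Their bound is linear in the bit length of the inputs, whereas ours are logarithmic in $L$.

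Several of our tools are borrowed. We count labelings by the method of Goldberg and Jerrum ([GJ 95]). Lemma 7 is a variant of Turán's power sum inequality (cf. [Na 93]). The passage from lines to volume follows Brudnyi and Ganzburg ([BG 73]). Inner and outer approximations for smooth distributions are used in [HRS 20]. Lemma 16 combines the classical Post–Widder formula with Richardson extrapolation.

### 2.2 Results Used in the Proofs

All constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\log$ has base 2. The notation $\tilde O$ hides logarithmic factors. Our classes have Borel parametrizations, so the usual measurability conditions hold.

**Theorem 1** ([Wa 68], cf. [GJ 95]) Any $M$ real polynomials of degree at most $\Delta\ge1$ in $d$ variables take at most $(8e\Delta M)^d$ sign vectors in $\{-,0,+\}^M$.

**Theorem 2** ([BEHW 89], [Ta 94]) Let a class of sets have VC dimension at most $V$, where $V\ge1$. Each of the following holds with probability at least $1-\delta$.

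1. A sample of size $O((V\log\frac2\epsilon+\log\frac1\delta)/\epsilon)$ meets every member of probability at least $\epsilon$.
2. A sample of size $O((V+\log\frac1\delta)/\epsilon^2)$ estimates the probabilities of all members within $\epsilon$.

**Theorem 3** ([KMP 16], as stated in [CKM 18]) For $k,d\ge2$ there are $\lfloor d/2\rfloor(k+3)2^{k-2}$ axis-parallel boxes in $\mathbf R^d$ with the following property. For every subfamily, some set of $2^{k-1}$ points meets exactly the boxes of that subfamily.

**Theorem 4** ([BE 96]) If $\varphi(s)=\sum_{i=1}^t b_ie^{\lambda_is}$ with real $b_i,\lambda_i$, then for all real $s$ and all $r>0$,
$$|\varphi'(s)|\le \frac{2t-1}{r}\max_{[s-r,s+r]}|\varphi|.$$

**Theorem 5** ([GKKW 02], Theorem 11.4) Let $|Y|\le1$, let $f^*(x)=\mathbf E[Y\mid X=x]$, and let $\mathcal F$ consist of functions into $[-1,1]$. Let $\mathcal E(f)=\mathbf E(f(X)-f^*(X))^2$. Let $\mathcal E_m(f)$ be the mean of $(f(X)-Y)^2-(f^*(X)-Y)^2$ over $m$ independent examples. Suppose that on any $m$ points $\mathcal F$ has a $\frac1{40m}$-cover of size $N$ in the maximum norm. Then, for an absolute $c>0$ and every $\alpha>0$,
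$$\Pr\{\exists f\in\mathcal F:\ \mathcal E(f)\ge2\mathcal E_m(f)+\alpha+1/m\}\le14Ne^{-c\alpha m}.$$

We use Descartes' Rule in its exponential form: a sum of $t$ real exponentials that is not identically zero has fewer than $t$ real roots.

## 3 Learnability of Sparse Multivariate Polynomials and Rational Functions

### 3.1 Notation

Let $\mathcal P_{n,t}$ be the set of real polynomials in $n$ variables with at most $t$ terms. For a polynomial $q$, put $\mathrm{pos}(q)=\{x:q(x)>0\}$. Let $\mathcal R_{n,t}$ be the class of concepts
$$\{(x,y)\in\mathbf R^{n+1}:\ h(x)\ne0,\ y>g(x)/h(x)\},\qquad g,h\in\mathcal P_{n,t},\ h\not\equiv0.$$
The *polynomial concepts* are those with $h=1$. We write $\Pi_{\mathcal H}(m)$ for the largest number of labelings that a class $\mathcal H$ induces on $m$ points.

For an integer $L\ge1$, let $X_L$ be the cube of radius $2^L$ about the origin, in the dimension at hand. A distribution is *$L$-smooth* if it is supported in $X_L$ and has density at most $2^L$.

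A finite set is *shattered with margin $\rho$* if every labeling is realized by a concept whose indicator is constant on the cube of radius $\rho$ about each point. Let $\mathrm{VCdim}_L$ be the largest size of a subset of $X_L$ that is shattered with margin $2^{-L}$.

### 3.2 Lower Bounds

**Lemma 6** Let $n\ge4$ and $t\ge2$. For some $L_0=O(nt\log^2(nt))$, the polynomial concepts in $\mathcal R_{n,t}$ shatter $\Omega(nt\log t)$ points of $[0,1]^{n+1}$ with margin $2^{-L_0}$.

PROOF: Apply Theorem 3 with $d=\lfloor n/2\rfloor$ and $k=\lfloor\log t\rfloor+1$. This gives $M=\Theta(nt\log t)$ boxes, and piercing sets of at most $t$ points.

In each coordinate, rank the left endpoints increasingly and the right endpoints decreasingly. Each box then gets a vector $z\in\{1,\dots,M\}^{2d}$, and each point a vector $w\in\{0,\dots,M\}^{2d}$, such that the point lies in the box iff $z\le w$ coordinatewise.

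Put $B=8nt$. To a box we assign the instance with
$$x_j=\exp(-B^{2z_j-2M-1})\quad(j\le2d),\qquad y=1/2,$$
and any remaining coordinate equal to 1. To a point we assign the monomial with exponents $B^{2M-2w_j}$, $j\le 2d$. At the instance, minus the natural logarithm of this monomial is $\sum_jB^{2(z_j-w_j)-1}$.

Moving the instance by at most $B^{-2M}$ in each coordinate changes each summand by a factor between $1/2$ and $2$. Throughout this neighborhood, the monomial is therefore at least $e^{-2n/B}>3/4$ if $z\le w$. Otherwise it is positive and at most $e^{-B/2}<1/(4t)$.

The sum of the monomials of a piercing set thus exceeds $3/4$ at the boxes that are met, and is below $1/4$ at the others. Take $L_0=\lceil2M\log B\rceil$. □

### 3.3 Upper Bounds

#### 3.3.1 Cancellation in Exponential Sums

For $0<\eta\le1$, put
$$\omega(\eta)=\left(\frac{\eta^2}{3000\,t^2}\right)^t.$$
The first lemma says that a separated group of terms cannot be cancelled on a whole interval. The other exponents may be arbitrarily large.

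**Lemma 7** Let $\varphi(s)=\sum_{i=1}^tb_ie^{\lambda_is}$ with real $b_i,\lambda_i$. Let $C\subseteq\{1,\dots,t\}$ satisfy $|\lambda_i|\le2t$ for $i\in C$, and $|\lambda_i-\lambda_j|\ge\eta$ for $i\in C$, $j\notin C$. Then, for every closed interval $I\subseteq[0,1]$ of length $\eta$ and every $0\le k<t$,
$$\max_I|\varphi|\ \ge\ \omega(\eta)\Big|\sum_{i\in C}b_i\lambda_i^k\Big|.$$

PROOF: Let $s_0$ be the left end of $I$, and put $h=\eta/(3t)$. Let $D\subset\mathbf C$ be the union of the closed discs of radius $\eta/2$ about the $\lambda_i$, $i\in C$. Its boundary has length at most $\pi\eta t$. Each $\lambda\in\partial D$ satisfies $|\lambda|\le3t$ and $|\lambda-\lambda_i|\ge\eta/2$ for all $i\le t$.

Put $z=e^{h\lambda}$ and $z_i=e^{h\lambda_i}$. On $\partial D$ we have $|z|\ge1/e$, and we claim that
$$|z-z_i|\ge\frac{\eta^2}{18t}(|z|+z_i).\tag{1}$$
Write $h(\lambda_i-\lambda)=\alpha+\mathrm i\beta$. Then $|\beta|\le1$, and the modulus of this number is at least $\tau=\eta h/2\le1/6$. We compute
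$$\frac{|z-z_i|^2}{(|z|+z_i)^2}=\tanh^2\frac\alpha2+\Big(1-\tanh^2\frac\alpha2\Big)\sin^2\frac\beta2\ \ge\ \max\Big(\tanh^2\frac\alpha2,\ \sin^2\frac\beta2\Big).$$
One of $|\alpha|,|\beta|$ is at least $\tau/\sqrt2$. So the right side is at least $(\tau/3)^2$, which is (1).

Let $P(z)=\prod_i(z-z_i)$, and define polynomials $P_j$ by
$$\frac{P(z)-P(w)}{z-w}=\sum_{j<t}P_j(z)w^j.$$
The polynomial $z^{j+1}P_j(z)$ consists of the terms of $P$ of degree above $j$. Hence $|zP_j(z)|\le e^j\prod_i(|z|+z_i)$ on $\partial D$. Substituting $w=z_i$ gives
$$F(\lambda):=\sum_{i=1}^t b_ie^{\lambda_is_0}\frac z{z-z_i}=\sum_{j<t}\varphi(s_0+jh)\frac{zP_j(z)}{P(z)}.$$
By (1), $|F|\le(18et/\eta^2)^t\max_I|\varphi|$ on $\partial D$.

As a function of $\lambda$, the fraction $z/(z-z_i)$ has no pole in $D$ if $i\notin C$. If $i\in C$, its only pole there is $\lambda_i$, with residue $1/h$. Therefore
$$\sum_{i\in C}b_i\lambda_i^k=\frac h{2\pi\mathrm i}\oint_{\partial D}\lambda^ke^{-\lambda s_0}F(\lambda)\,d\lambda.$$
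Since $h\eta t/2\le1$, the absolute value of the right side is at most $(3t)^te^{3t}(18et/\eta^2)^t\max_I|\varphi|$. Finally, $54e^4<3000$. □

We turn to several variables. Let $Q=[-1,1]^n$, with uniform probability measure $\mu$, and consider
$$f(u)=\sum_{i=1}^tb_ie^{\langle a_i,u\rangle},\qquad b_i\in\mathbf R,\ a_i\in\mathbf R^n.$$
Join $i$ and $j$ when $\|a_i-a_j\|_1\le1$. The connected components of this graph are the *clusters*. For a cluster $C$, let $a_C$ be its exponent vector of least index, so that $\|a_i-a_C\|_1<t$ for $i\in C$. Put
$$f_C(u)=\sum_{i\in C}b_ie^{\langle a_i-a_C,u\rangle},\qquad N_C=\max_Q|f_C|,\qquad M(u)=\max_CN_Ce^{\langle a_C,u\rangle}.$$
Thus $M$ measures the clusters after their internal cancellation has taken place.

**Lemma 8** $\mu\{u:\ |f(u)|<\omega(\eta)M(u)\}\le4nt^2\eta$.

PROOF: Write $\omega=\omega(\eta)$. Fix a cluster $C$ with $N_C>0$, and a point $v\in Q$ with $|f_C(v)|=N_C$. We bound the measure of
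$$E_C=\{u\in Q:\ |f(u)|<\omega N_Ce^{\langle a_C,u\rangle}\}.$$

Write a uniform point of $Q$ as $u=v+s(w-v)$, where $w$ is the last point of $Q$ on the ray from $v$ through $u$. By polar coordinates, $s$ is independent of $w$ and has density $ns^{n-1}\le n$ on $[0,1]$.

Call $w$ *bad* if $|\langle a_i-a_j,w-v\rangle|<\eta$ for some $i\in C$, $j\notin C$. In that case also $|\langle a_i-a_j,u-v\rangle|<\eta$. Some coordinate of $a_i-a_j$ exceeds $1/n$ in absolute value, so each pair contributes probability at most $n\eta$. Hence $w$ is bad with probability at most $|C|tn\eta$.

Now fix a $w$ that is not bad, and view $\varphi(s)=e^{-\langle a_C,u\rangle}f(u)$ as an exponential sum in $s$. Its exponents $\lambda_i=\langle a_i-a_C,w-v\rangle$ satisfy the hypotheses of Lemma 7. Its coefficients with index in $C$ add up to $f_C(v)$. By Lemma 7 with $k=0$, the set
$$\{s\in[0,1]:\ |\varphi(s)|<\omega N_C\}$$
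contains no closed interval of length $\eta$.

By Descartes' Rule applied to $\varphi\pm\omega N_C$, this set has at most $2t+1$ components. (It is empty if one of these two functions vanishes identically.) Its probability is therefore at most $n(2t+1)\eta$.

So $\mu(E_C)\le(|C|t+2t+1)n\eta$. Summing over the clusters proves the lemma. □

For $u\in Q$, define the moments of a cluster by
$$m_{C,k}=\sum_{i\in C}b_i\langle a_i-a_C,u\rangle^k,\qquad W_C=\max_{0\le k<t}|m_{C,k}|.$$
For an integer $K\ge1$, let $T_C=\sum_{k\le K}m_{C,k}/k!$.

**Lemma 9** For every $u\in Q$:

1. $W_C\le(3000t^2)^tN_C$.
2. Both $|f_C(u)|$ and $|T_C|$ are at most $e^{2t^2}W_C$.
3. $|f_C(u)-T_C|\le2^{-K}e^{4t^2}W_C$.

PROOF: Pad the sum $s\mapsto f_C(su)$ to $t$ terms with zero coefficients and zero exponents. Its exponents $\lambda_i$ satisfy $|\lambda_i|\le t$. The first statement is Lemma 7 with $\eta=1$ and all indices in the group.

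The coefficient of $z^{t-j}$ in $\prod_i(z-\lambda_i)$ has absolute value at most $t^{2j}$. Hence $|m_{C,k}|\le\sum_{j=1}^tt^{2j}|m_{C,k-j}|$ for $k\ge t$. By induction, $|m_{C,k}|\le(2t^2)^kW_C$ for all $k$. The other two statements follow from $f_C(u)=\sum_km_{C,k}/k!$ and
$$\sum_{k>K}|z|^k/k!\le2^{-K}e^{2|z|}.\tag{2}$$
□

The signs of the terms of a polynomial change from one orthant to another, and $N_C$ changes with them. The next lemma shows that few numbers describe its size in all orthants.

**Lemma 10** For every seminorm $N$ on $\mathbf R^r$ there are $r$ numbers such that each $v\in\{\pm1\}^r$ satisfies $\nu\le N(v)\le r^r\nu$ for one of these numbers $\nu$.

PROOF: Choose $v_1,\dots,v_r\in\{\pm1\}^r$ successively, with $N(v_k)$ minimal among the sign vectors outside the span of $v_1,\dots,v_{k-1}$. Given $v$, let $k$ be least with $v\in\mathrm{span}(v_1,\dots,v_k)$. Then $N(v)\ge N(v_k)\ge\dots\ge N(v_1)$.

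By Cramer's rule on a nonsingular $k\times k$ submatrix, the coefficients of $v$ in this basis are at most $k!$ in absolute value. Thus $N(v)\le k\cdot k!\,N(v_k)\le r^rN(v_k)$. □

#### 3.3.2 The Approximation Theorem

**Theorem 11** For all $n,t,L\ge1$ there is a class $\mathcal H$ of subsets of $\mathbf R^n$, with
$$\Pi_{\mathcal H}(m)\le(2mntL)^{O(nt)}\quad\text{for all }m\ge1,$$
that has the following property. For every $q\in\mathcal P_{n,t}$ there is $H(q)\in\mathcal H$ with
$$H(q)\subseteq\mathrm{pos}(q),\qquad\mathrm{vol}\big((\mathrm{pos}(q)\setminus H(q))\cap X_L\big)\le2^{-L}.$$

PROOF: Put $R=n(L+2)$, and define $\eta$ by
$$4nt^2\eta\,(4R2^L)^n=2^{-L-1}.$$
Let $\omega=\omega(\eta)$ and $A=(3000t^3)^t$. Let $J$ be the least positive integer with $tAe^{4t^2-J}\le\omega/4$, and put $K=6J$. Then $K=O((ntL)^2)$. Let $E_K$ be the Taylor polynomial of $\exp$ of degree $K$.

*The class.* A member of $\mathcal H$ is specified by the following data:

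- parity vectors $\pi_1,\dots,\pi_t\in\{0,1\}^n$;
- a partition of $\{1,\dots,t\}$ into blocks $C$;
- $d=t(n+3)$ real parameters $c_i\in\mathbf R$, $a_i\in\mathbf R^n$, $\nu_i>0$ and $\beta_i\in\mathbf R$.

No relation among these data is required.

A point $x$ is rejected unless it has the form $x_j=\sigma_je^{Ru_j}$ with $\sigma\in\{\pm1\}^n$ and $u\in Q$. For such a point, put $b_i=c_i\sigma^{\pi_i}$. Form $a_C$, $W_C$ and $T_C$ for the given blocks, and run the following test.

1. Discard the blocks with $W_C=0$. For each other block, let $i(C)$ be the least $i$ with $W_C\le A\nu_i$. Reject if no block remains, or if some $i(C)$ does not exist.
2. Put $\ell_C=\beta_{i(C)}+\langle a_C,u\rangle$ and $\ell=\max_C\ell_C$. Discard the blocks with $\ell_C<\ell-J$.
3. Accept iff the sum over the remaining blocks satisfies
$$S:=\sum_C\frac{T_C}{\nu_{i(C)}}E_K(\ell_C-\ell)>\frac\omega2.$$

*The number of labelings.* Fix $m$ points and one of the at most $2^{nt}t^t$ choices of discrete data. All decisions in steps 1 and 2, including which block attains $\ell$, are determined by the signs of
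$$m_{C,k},\qquad m_{C,k}\pm A\nu_i,\qquad \beta_i-\beta_{i'}+\langle a_C-a_{C'},u\rangle+\kappa,$$
where $k<t$ and $\kappa\in\{0,J\}$. Over all points, these are at most $5t^4m$ polynomials of degree at most $t$ in the $d$ parameters.

Once their signs are fixed, multiply the inequality of step 3 by $\nu_1\cdots\nu_t$. At each point it becomes one polynomial inequality of degree at most $2K+t+1$. Two applications of Theorem 1 give
$$\Pi_{\mathcal H}(m)\le2^{nt}t^t(40et^5m)^d\big(8e(2K+t+1)m\big)^d\le(2mntL)^{O(nt)}.$$

*The choice of $H(q)$.* Let $q=\sum_{i=1}^t c_ix^{\alpha_i}$. Take these $c_i$, and take $a_i=R\alpha_i$ and $\pi_i=\alpha_i\bmod2$. Let the blocks be the clusters. In each orthant we then have $q(x)=f(u)$, with $f$ as in Section 3.3.1.

For each cluster, apply Lemma 10 to the seminorm
$$v\mapsto\max_{u\in Q}\Big|\sum_{i\in C}v_ic_ie^{\langle a_i-a_C,u\rangle}\Big|\qquad(v\in\mathbf R^C).$$
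This gives $t$ numbers in total. Replace any zeros by 1, sort the numbers as $\nu_1\le\dots\le\nu_t$, and put $\beta_i=\ln\nu_i$.

*Correctness.* By Lemma 9, a cluster discarded in step 1 has $f_C(u)=0$. Any other cluster has $N_C>0$ in the orthant of $x$, so some $\nu_i$ satisfies $\nu_i\le N_C\le t^t\nu_i$. For this $i$, Lemma 9 gives $W_C\le A\nu_i$. Hence $i(C)$ exists and $\nu_{i(C)}\le N_C$. Consequently
$$e^\ell\le M(u).\tag{3}$$

Summing over the clusters that survive step 1, we have the exact identity
$$e^{-\ell}f(u)=\sum_C\frac{f_C(u)}{\nu_{i(C)}}e^{\ell_C-\ell}.$$
A cluster discarded in step 2 contributes at most $Ae^{2t^2-J}$ in absolute value. For a retained cluster, Lemma 9 and (2) show that its summand differs from the one in $S$ by at most
$$Ae^{4t^2}2^{-K}(1+e^{2J})\le Ae^{4t^2-J}.$$
Therefore $|S-e^{-\ell}f(u)|\le\omega/4$.

In particular, every accepted point has $q(x)>0$. Conversely, suppose that $f(u)>0$ and $f(u)\ge\omega M(u)$. Then some cluster survives step 1, and (3) gives $S\ge3\omega/4$. So the point is accepted.

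*The volume.* The points of $X_L$ with some $|x_j|<e^{-R}$ have volume at most
$$2ne^{-R}2^{(L+1)(n-1)}\le2^{-L-1}.$$
Every other point of $X_L$ has the required form. If it lies in $\mathrm{pos}(q)\setminus H(q)$, then its $u$ lies in the exceptional set of Lemma 8 for its orthant.

There are $2^n$ orthants, $Q$ has volume $2^n$, and the Jacobian of $u\mapsto x$ is at most $(R2^L)^n$ within $X_L$. So these points have volume at most $(4R2^L)^n\cdot4nt^2\eta=2^{-L-1}$. □

We call $c^-\subseteq c\subseteq c^+$ a *bracket* for $c$, and $c^+\setminus c^-$ its *gap*.

**Corollary 12** There is a class $\mathcal G$ with $\Pi_{\mathcal G}(m)\le(2mntL)^{O(nt)}$ such that every $c\in\mathcal R_{n,t}$ has a bracket from $\mathcal G$ whose gap meets $X_L$ in volume at most $2^{-L}$. The same holds for the sets $\mathrm{pos}(q)$, $q\in\mathcal P_{n,2t}$.

PROOF: Apply Theorem 11 with parameters $n+1$, $2t$ and $L+2$. For the concept given by $g/h$, put $q=yh-g$ and
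$$c^-=\big(H(h)\cap H(q)\big)\cup\big(H(-h)\cap H(-q)\big).$$
Let $c^+$ be the complement of $\big(H(h)\cap H(-q)\big)\cup\big(H(-h)\cap H(q)\big)$. Apart from the null set $\{hq=0\}$, the gap lies in the four sets $\mathrm{pos}(p)\setminus H(p)$ with $p=\pm h,\pm q$. Each of the two Boolean combinations raises the number of labelings at most to the fourth power.

For $\mathrm{pos}(q)$, use $H(q)$ and the complement of $H(-q)$. If $q\equiv0$, use the empty set twice. □

### 3.4 Labelings, VC Dimension and Sample Size

The first consequence counts exact labelings, with no margin.

**Theorem 13** Let $0<\delta<1$.

1. Let $z_1,\dots,z_m\in\mathbf R^{n+1}$ be independent, with possibly different $L$-smooth distributions. With probability at least $1-\delta$, the class $\mathcal R_{n,t}$ induces at most $\delta^{-1}(2mntL)^{O(nt)}$ labelings on them.
2. Let $x_1,\dots,x_m\in\mathbf R^n$ be independent, with $L$-smooth distributions. With probability at least $1-\delta$, the following holds for all real $y_1,\dots,y_m$ simultaneously. Any set of points $(x_j,y_j)$ shattered by the polynomial concepts has size $O(nt\log(2mntL))+\log(1/\delta)$.

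PROOF: Use Corollary 12 with $L+\lceil\log 2m\rceil$ in place of $L$. Each $z_j$ then falls into any given gap with probability at most $1/(2m)$. Put $\Pi=\Pi_{\mathcal G}(2m)$ and $k=\lceil\log(2\Pi^2/\delta)\rceil$. Let $E$ be the event that some gap contains at least $k$ of the points.

Take an independent copy $z_1',\dots,z_m'$ of the sample. It misses any given gap with probability at least $1/2$. So $\Pr(E)$ is at most twice the probability that some gap contains at least $k$ original points and no copied point.

Condition on the $m$ unordered pairs $\{z_j,z_j'\}$. The gaps have at most $\Pi^2$ traces on these points. Under independent random swaps within the pairs, each trace produces the last event with probability at most $2^{-k}$. Thus $\Pr(E)\le2\Pi^22^{-k}\le\delta$.

Outside $E$, a labeling is determined by the traces of its bracket and at most $k-1$ further bits. There are at most $\Pi^22^{k-1}\le2\Pi^4/\delta$ possibilities. This proves the first statement.

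The same argument applies to the sets $\mathrm{pos}(q)$, $q\in\mathcal P_{n,2t}$, on $x_1,\dots,x_m$. Suppose that a set of points $(x_j,y_j)$ is shattered by polynomial concepts. As in [KW 91], subtract the polynomials that realize complementary labelings. These differences are $2t$-sparse and take every sign pattern on the corresponding $x_j$. Taking logarithms proves the second statement. □

**Theorem 14** For all $n,t,L\ge1$,
$$\mathrm{VCdim}_L(\mathcal R_{n,t})=O(nt\log(2ntL)).$$
For $n\ge4$, $t\ge2$ and $L\ge L_0$, it is $\Omega(nt\log t)$. In this range the two bounds match whenever $n$ and $L$ are bounded by a fixed power of $t$.

PROOF: The lower bound is Lemma 6.

Let $m$ points of $X_L$ be shattered with margin $2^{-L}$. Use Corollary 12 with $(n+1)L+3$ in place of $L$. Replace each point by a uniform random point of the cube of radius $2^{-L}$ about it. The labels given by the shattering concepts do not change, and each new point falls into a given gap with probability at most $1/8$.

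Fix a labeling and its concept $c$. By Markov's inequality, with probability at least $1/2$ the set $c^-$ reproduces all but at most $m/4$ of the labels. Hence, for some choice of the new points, at least $2^{m-1}$ labelings lie within Hamming distance $m/4$ of a trace of $\mathcal G$.

A Hamming ball of that radius has at most $2^me^{-m/8}$ elements. Therefore $e^{m/8}\le2(2mntL)^{O(nt)}$, which gives the upper bound. □

We now state the learning theorem. Call a distribution *$(L,\epsilon)$-smooth* if it is a mixture of an $L$-smooth distribution and an arbitrary distribution of weight at most $\epsilon/8$. This allows unbounded distributions such as the Gaussian.

**Theorem 15** Let $0<\epsilon,\delta<1$, let the instances have an $(L,\epsilon)$-smooth distribution on $\mathbf R^{n+1}$, and put
$$V=nt\log\big(2nt(L+\log(1/\epsilon))\big).$$

1. Every consistent function with hypotheses in $\mathcal R_{n,t}$ is an $(\epsilon,\delta)$-learning function for $\mathcal R_{n,t}$ with sample size $O((V\log\frac2\epsilon+\log\frac1\delta)/\epsilon)$.
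2. For any conditional distribution of the labels, $O((V+\log\frac1\delta)/\epsilon^2)$ examples estimate the errors of all concepts within $\epsilon$, with probability at least $1-\delta$.
3. Let $n\ge4$, $t\ge2$, $L\ge(n+1)L_0$, $\epsilon\le1/16$ and $\delta\le1/100$. Any function that learns the polynomial concepts under all $L$-smooth distributions needs $\Omega(nt\log t/\epsilon)$ examples.

PROOF: Use Corollary 12 with $L+\lceil\log(8/\epsilon)\rceil$ in place of $L$. Every gap then has probability at most $\epsilon/4$. The set of labeled examples on which $c$ errs lies between
$$(c^-\times\{0\})\cup(\overline{c^+}\times\{1\})\qquad\text{and}\qquad(c^+\times\{0\})\cup(\overline{c^-}\times\{1\}),$$
where the bar denotes the complement. The probabilities of these two sets differ by at most $\epsilon/4$, and both range over classes of VC dimension $O(V)$.

If $c$ has error above $\epsilon$, the smaller set has probability above $\epsilon/2$. By Theorem 2, with probability at least $1-\delta$ the sample meets all such sets, and then no such $c$ is consistent. For the second statement, apply the second part of Theorem 2 to both classes with accuracy $\epsilon/2$.

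For the third, consider mixtures of the uniform distributions on the small cubes of Lemma 6. They are $L$-smooth. A learning function for them yields a randomized learning function for all labelings of the centers: spread each example uniformly over its cube, and label each center by the majority value of the hypothesis on its cube. The error at most doubles.

By [EHKV 89], learning all labelings of $M$ points with error $2\epsilon\le1/8$ and $\delta\le1/100$ takes $\Omega(M/\epsilon)$ examples, even with randomization. □

### 3.5 Approximating the Multivariate Polynomial Regression

In this section the distribution is arbitrary, and we assume instead that the polynomials are bounded. For an integer $L\ge0$, take all $p\in\mathcal P_{n,t}$ with $|p|\le2^L$ on $[-1,1]^n$, and truncate their values to $[-1,1]$. Call the resulting class $\mathcal F_{n,t,L}$.

We first replace the exponential by a rational function, with an error that does not involve the coefficients.

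**Lemma 16** For $t,J\ge1$ there is a rational function $r$ of degree $O(t^2J^3)$, with denominator positive on $[0,\infty)$, that has the following property. Every $\varphi(s)=\sum_{i=1}^tb_ie^{-\lambda_is}$ with $\lambda_i\ge0$ satisfies
$$\Big|\varphi(1)-\sum_ib_i\,r(\lambda_i)\Big|\le2^{-J}\sup_{s\ge0}|\varphi(s)|.$$

PROOF: We may assume that the supremum is 1. Apply Theorem 4 $k$ times, shrinking the interval $[0,2]$ by $1/(2k)$ at each end each time. This gives $|\varphi^{(k)}|\le(4tk)^k\le k!(4et)^k$ on $[1/2,3/2]$.

Let $T$ be the Taylor polynomial of $\varphi$ at 1 of degree $J-1$. Then
$$|\varphi(s)-T(s)|\le(4et|s-1|)^J\qquad(s\ge0).\tag{4}$$
For $|s-1|\le1/2$ this is the remainder formula. Otherwise $\rho=4et|s-1|\ge2$, and the left side is at most $1+\sum_{k<J}\rho^k\le\rho^J$.

Let $S_N$ have the Gamma distribution with shape $N$ and mean 1. Then
$$\mathbf Ee^{-\lambda S_N}=(1+\lambda/N)^{-N},\qquad\mathbf ES_N^k=\prod_{j<k}(1+j/N).$$
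For $N\ge4J$ and $\theta=\sqrt{JN}\le N/2$, we have $\mathbf Ee^{\pm\theta(S_N-1)}\le e^{\theta^2/N}=e^J$. Since $|z|^J\le(J/(e\theta))^Je^{\theta|z|}$, it follows that
$$\mathbf E|S_N-1|^J\le2(J/N)^{J/2}.\tag{5}$$

Put $K=(120t)^2J$. The quantity $\mathbf E\,T(S_N)$ is a polynomial in $1/N$ of degree less than $J$, whose value at 0 is $T(1)=\varphi(1)$. Lagrange interpolation at the nodes $1/(lK)$, $1\le l\le J$, therefore gives
$$\varphi(1)=\sum_{l=1}^Jw_l\,\mathbf E\,T(S_{lK}),\qquad w_l=\prod_{j\le J,\ j\ne l}\frac l{l-j}.$$
Here $\sum_l|w_l|\le(2J)^{J-1}/(J-1)!\le(2e)^J/2$.

Define
$$r(\lambda)=\sum_{l=1}^Jw_l\Big(1+\frac\lambda{lK}\Big)^{-lK}.$$
Then $\sum_ib_ir(\lambda_i)=\sum_lw_l\,\mathbf E\varphi(S_{lK})$. By (4) and (5), this differs from $\varphi(1)$ by at most $(8e^2t\sqrt{J/K})^J\le2^{-J}$. □

**Theorem 17** On any $m$ points of $[-1,1]^n$ and for any $0<\gamma\le1$, the class $\mathcal F_{n,t,L}$ has a $\gamma$-cover in the maximum norm of size $(2mt(L+1)/\gamma)^{O(nt)}$.

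PROOF: Let $p=\sum_ic_ix^{\alpha_i}$, and fix a point $x$ of the cube. Put $u_j=-\ln|x_j|$ if $x_j\ne0$, and $u_j=0$ otherwise. For $s\ge0$, the point with coordinates $\mathrm{sgn}(x_j)e^{-su_j}$ stays in the cube, and it equals $x$ at $s=1$. With the convention $0^0=1$, the value of $p$ there is
$$\sum_ic_i\,\mathrm{sgn}(x)^{\alpha_i}e^{-s\langle\alpha_i,u\rangle}.$$
By Lemma 16 with $J=L+\lceil\log(2/\gamma)\rceil$, the value $p(x)$ is within $\gamma/2$ of
$$\tilde p(x)=\sum_ic_i\,\mathrm{sgn}(x)^{\alpha_i}\,r(\langle\alpha_i,u\rangle).$$

Specify for each exponent whether it is zero, odd, or even and positive. There are $3^{nt}$ choices. For each choice and each $x$, the value $\tilde p(x)$ is a rational function of the $t(n+1)$ parameters $c_i,\alpha_i$. It has degree $O(t^3J^3)$, and its denominator is positive for nonnegative exponents.

Compare $\tilde p$ at the $m$ points with a grid in $[-1,1]$ of $O(1/\gamma)$ values and spacing at most $\gamma/2$. The outcomes determine the truncated values of $p$ within $\gamma$. Theorem 1 bounds the number of outcomes as claimed. □

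**Lemma 18** Let $n\ge3$, $t\ge2$ and $m\ge(nt)^2$. For every estimator $\hat f$ from $m$ examples, there is a distribution on $[-1,1]^n\times\{\pm1\}$, with regression function in $\mathcal F_{n,t,0}$, such that $\mathbf E\,\mathcal E(\hat f)=\Omega(nt\log m/m)$.

PROOF: Put $s=\lfloor t/2\rfloor$, $g=\lfloor(n-1)/2\rfloor$ and $N=sg=\Theta(nt)$. Let $K\ge16$ be the least integer with $K\ln K\ge4m/N$. Since $m/N\ge\sqrt m$, we have $1/K=\Omega(nt\log m/m)$.

For a small $\tau>0$, choose alternately positive even integers $D_1<D_2<\cdots$ and numbers $0<\xi_1<\xi_2<\cdots<1$ such that $\xi_k^{D_j}>1-\tau$ for $j\le k$, and $\xi_k^{D_j}<\tau$ for $j>k$.

Name $2g+1$ of the variables $x_0,x_1,x_1',\dots,x_g,x_g'$. For $w\in\{1,\dots,K\}^{s\times g}$, put
$$p_w=\frac14\sum_{i=1}^s\big(x_0^{D_i}-x_0^{D_{i+1}}\big)\prod_{l=1}^gx_l^{D_{w_{il}}}(x_l')^{D_{K+1-w_{il}}}.$$
This polynomial is $t$-sparse. By telescoping, $0\le p_w\le1/4$ on the cube.

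Let $X$ be uniform on the $NK$ points indexed by $(i,l,k)$, where $x_0=\xi_i$, $x_l=\xi_k$, $x_l'=\xi_{K+1-k}$, and all other coordinates are 1. Let $Y\in\{\pm1\}$ have conditional mean $p_w(X)$. As $\tau\to0$, the value of $p_w$ at $(i,l,k)$ tends to $1/4$ if $w_{il}=k$, and to 0 otherwise.

A greedy choice gives at least $K^N/(2^NK^{N/4})\ge K^{N/2}$ words $w$ with pairwise Hamming distance at least $N/4$. For small $\tau$, any two of them satisfy
$$\frac1{64K}\le\mathbf E(p_w(X)-p_{w'}(X))^2\le\frac1{4K}.$$

Two $\pm1$ variables with means $a,b\in[0,1/4]$ have Kullback–Leibler divergence at most $2(a-b)^2$. So the divergence between two of the sample distributions is at most $m/(2K)\le(N/8)\ln K$. By Fano's inequality, any rule for recovering a uniformly chosen word fails with probability at least $1/4$.

Apply this to the rule that picks the $p_w$ nearest to $\hat f$. When it fails, $\mathcal E(\hat f)\ge1/(256K)$. Hence $\mathbf E\,\mathcal E(\hat f)\ge1/(1024K)$ for some $w$. □

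We state the main result on regression.

**Theorem 19** Let $(X,Y)$ have any distribution on $[-1,1]^n\times[-1,1]$. Let $\hat f\in\mathcal F_{n,t,L}$ minimize the mean squared error on $m$ examples, up to an additive $1/m$. Then
$$\mathbf E\,\mathcal E(\hat f)\le2\inf_{f\in\mathcal F_{n,t,L}}\mathcal E(f)+O\!\left(\frac{nt\log(2mt(L+1))}m\right).$$
For $n\ge3$, $t\ge2$, $m\ge(nt)^2$ and $0\le L\le m$, the minimax risk over all such distributions with regression function in $\mathcal F_{n,t,L}$ is
$$\Theta\!\left(\frac{nt\log m}{m}\right).$$

PROOF: Insert Theorem 17 with $\gamma=1/(40m)$ into Theorem 5, and integrate the tail bound over $\alpha$. This bounds $\mathbf E[\mathcal E(\hat f)-2\mathcal E_m(\hat f)]$ by the stated remainder. For each fixed $f$ in the class, $\mathbf E\,\mathcal E_m(\hat f)\le\mathcal E(f)+1/m$. This proves the upper bound. The lower bound is Lemma 18. □

## 4 Open Problems and Further Research

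### VC Dimension at Margin Zero

For $n\ge4$ and $t\ge2$, the ordinary VC dimension of $\mathcal R_{n,t}$ lies between $\Omega(nt\log t)$ and $O(n^2t^4)$. Theorem 14 shows how delicate a much larger shattered set would have to be. If $(nt)^{1+c}$ points are shattered with margin $2^{-L}$ in $X_L$, for a fixed $c>0$ and large $nt$, then $L\ge2^{\Omega((nt)^c)}$. Can the dependence on $L$ be removed? We do not know this even for univariate rational functions.

### Distribution-free Regression with Rational Functions

Lemma 16 uses the fact that a bounded exponential sum cannot change quickly. A bounded quotient of two such sums can. It is open whether Theorem 19 extends to multivariate sparse rational functions.

### Efficient Learning Algorithms

Our results bound the sample size only. They do not provide an efficient method for finding a consistent sparse hypothesis or a least squares fit.

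## References

[BE 96] Borwein, P., Erdélyi, T., *A Sharp Bernstein-type Inequality for Exponential Sums*, J. Reine Angew. Math. 476, pp. 127–141, 1996.

[BEHW 89] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K., *Learnability and the Vapnik-Chervonenkis Dimension*, J. ACM 36, pp. 929–965, 1989.

[BG 73] Brudnyi, Yu.A., Ganzburg, M.I., *On an Extremal Problem for Polynomials in n Variables*, Math. USSR Izv. 7, 1973.

[BW 96] Bartlett, P.L., Williamson, R.C., *The VC Dimension and Pseudodimension of Two-Layer Neural Networks with Discrete Inputs*, Neural Computation 8, 1996.

[CKM 18] Csikós, M., Kupavskii, A., Mustafa, N.H., *Optimal Bounds on the VC-dimension*, arXiv:1807.07924, 2018.

[EHKV 89] Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L., *A General Lower Bound on the Number of Examples Needed for Learning*, Information and Computation 82, pp. 247–261, 1989.

[GJ 95] Goldberg, P.W., Jerrum, M.R., *Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers*, Machine Learning 18, pp. 131–148, 1995.

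[GKKW 02] Györfi, L., Kohler, M., Krzyżak, A., Walk, H., *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[HRS 20] Haghtalab, N., Roughgarden, T., Shetty, A., *Smoothed Analysis of Online and Differentially Private Learning*, Proc. NeurIPS, 2020.

[JPSZ 19] Jindal, G., Pandey, A., Shukla, H., Zisopoulos, C., *How Many Zeros of a Random Sparse Polynomial Are Real?*, arXiv:1911.02540, 2019.

[Kh 91] Khovanskii, A.G., *Fewnomials*, American Mathematical Society, 1991.

[KM 97] Karpinski, M., Macintyre, A., *Polynomial Bounds for VC Dimension of Sigmoidal and General Pfaffian Neural Networks*, J. Comput. System Sci. 54, pp. 169–176, 1997.

[KMP 16] Kupavskii, A., Mustafa, N.H., Pach, J., *New Lower Bounds for ε-Nets*, Proc. 32nd SoCG, 2016.

[KW 91] Karpinski, M., Werther, T., *VC Dimension and Sampling Complexity of Learning Sparse Polynomials and Rational Functions*, Technical Report TR-91-044, International Computer Science Institute, Berkeley, 1991.

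[Na 93] Nazarov, F.L., *Local Estimates for Exponential Polynomials and Their Applications to Inequalities of the Uncertainty Principle Type*, Algebra i Analiz 5 (4), 1993.

[Sch 02] Schmitt, M., *On the Complexity of Computing and Learning with Multiplicative Neural Networks*, Neural Computation 14, pp. 241–301, 2002.

[Sch 04] Schmitt, M., *An Improved VC Dimension Bound for Sparse Polynomials*, Proc. 17th COLT, 2004.

[Ta 94] Talagrand, M., *Sharper Bounds for Gaussian and Empirical Processes*, Ann. Probab. 22, pp. 28–76, 1994.

[Wa 68] Warren, H.E., *Lower Bounds for Approximation by Nonlinear Manifolds*, Trans. Amer. Math. Soc. 133, pp. 167–178, 1968.
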